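# On the forward–backward algorithm and demimetric mappings in Hadamard manifolds: convergence and escape to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Hilbert space, the forward–backward mapping of a solvable convex problem is demimetric. We determine what becomes of this on finite-dimensional Hadamard manifolds. The objective is the sum of a convex $C^2$ function with Hessian at most $L$ and a proper convex lower semicontinuous function, and the step $\eta<1/L$ is constant. We prove that the iterates either converge to a minimizer along a path of finite length or escape to infinity. Escape can occur although minimizers exist. For every $L$ and $\eta$ we construct an example of bounded curvature in dimension three, and one for the projected gradient method in dimension four. Hence the forward–backward mapping need not be $k$-demimetric for any $k$. Escape is impossible if the solution set is nonempty and bounded, or if the curvature is bounded below and the two functions have a common minimizer. Finally, an implicit variant using parallel transport converges whenever a minimizer exists, with an $O(1/n)$ bound on the objective that is independent of curvature and dimension.

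**Keywords:** demimetric mappings, forward–backward algorithm, projected gradient method, Hadamard manifolds, CAT(0) spaces

**MSC:** 47H09, 47J25, 53C20, 90C25

## 1 Introduction

Let $(X,d)$ be a CAT(0) space, and let $T:X\to X$ have a nonempty fixed point set $F(T)$. We call $T$

(i) *quasi-nonexpansive* if $d(Tx,p)\le d(x,p)$ for all $x\in X$ and $p\in F(T)$;

(ii) *$k$-demimetric*, where $k<1$, if
$$d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx)\quad\text{for all }x\in X,\ p\in F(T).\tag{1.1}$$

The second class is due to Takahashi [2]. Aremu, Izuchukwu, Ugwunnadi and Mewomo [1] carried it over to CAT(0) spaces using the quasilinearization of Berg and Nikolaev [3], and (1.1) is an equivalent form of their definition. They combined demimetric mappings with the resolvents
$$J_{\eta h}x=\operatorname*{argmin}_{y}\Big[h(y)+\frac1{2\eta}d^2(y,x)\Big]$$
of convex functions, in order to approximate a point that minimizes each function and is fixed by each mapping.

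In Hilbert spaces, demimetric mappings also cover problems in which the functions have no common minimizer. Consider
$$\text{minimize }\ \Theta:=f+h,\tag{1.2}$$
where $f$ and $h$ are convex and $\nabla f$ is $L$-Lipschitz. By the Baillon–Haddad theorem [4], the mapping $J_{\eta h}\circ(I-\eta\nabla f)$ is averaged for $0<\eta<2/L$. If (1.2) is solvable, this mapping is therefore demimetric, and its iterates converge weakly to a solution [5].

Hadamard manifolds are CAT(0) spaces in which gradient steps are available. There the same method reads
$$x_{n+1}=Tx_n,\qquad T:=J_{\eta h}\circ G,\qquad Gx:=\exp_x(-\eta\nabla f(x)).\tag{1.3}$$
When $h$ is the indicator function of a closed convex set, (1.3) is the projected gradient method. This raises two questions. Is $T$ demimetric, so that it belongs to the framework of [1]? If it is not, does (1.3) still converge whenever (1.2) has a solution?

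For $f=0$ both answers are positive, by the work of Ferreira and Oliveira [6] and Bačák [7]. Bergmann, Jasa, John and Pfeffer [8] studied (1.3) for convex problems and obtained rates for the function values. They pointed out that their proximal gradient inequalities do not give Fejér monotonicity. Ferreira, Gonçalves, González and Louzeiro [9] proved descent and stationarity estimates for the projected method. Martínez-Rubio, Roux and Pokutta [10] gave curvature-dependent bounds on the iterates when $h=0$, and analysed a different composite step for strongly convex problems. Foglia and Colao [11] showed that $G$ can fail to be nonexpansive on the hyperbolic plane. To our knowledge, the two questions have remained open.

We answer both in the negative and describe what is true instead. Let $f$ be $C^2$ and $\eta<1/L$.

1. The sequence (1.3) either converges to a solution with finite length, or tends to infinity (Theorem 3.2).
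2. The second alternative occurs for solvable problems on manifolds of bounded curvature, however small $\eta L$ is. It occurs even for the projected gradient method (Theorem 3.4).
3. It cannot occur if the solution set is nonempty and bounded. It also cannot occur under the hypothesis of a common minimizer made in [1], provided the curvature is bounded below (Corollary 3.3).
4. Let $P_{x,y}$ denote parallel transport from $x$ to $y$. The scheme
$$\frac1\eta\log_{x_{n+1}}x_n-P_{x_n,x_{n+1}}\nabla f(x_n)\in\partial h(x_{n+1})\tag{1.4}$$
converges for every solvable problem, with a bound that does not involve the curvature (Theorem 3.6).

In Euclidean space, (1.3) and (1.4) coincide. A step of the form (1.4) appears as part of the Tseng-type methods of Khammahawong et al. [12].

The proof of Theorem 3.2 adapts the mean width argument of Manselli and Pucci [13], in the relaxed form of Daniilidis, Deville and Durand-Cartagena [14]. Böhm and Daniilidis [15] used self-contractedness for the Euclidean proximal gradient method. The example for Theorem 3.4 is a twisted version of the warped products of Bishop and O'Neill [16]. The Lyapunov function in Theorem 3.6 is modelled on Euclidean ones such as those of Taylor and Bach [17].

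## 2 Preliminaries

A *Hadamard manifold* $M$ is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. We write $\log_x=\exp_x^{-1}$. Convexity always means convexity along geodesics. For a convex function $h$ with $h(y)<\infty$, we write $\zeta\in\partial h(y)$ if
$$h(z)\ge h(y)+\langle\zeta,\log_yz\rangle\quad\text{for all }z\in M.$$
If $m$ is differentiable and $y$ minimizes $h+m$, then $-\nabla m(y)\in\partial h(y)$.

**Lemma 2.1.** [18] *Let $M$ be a Hadamard manifold.*

1. *$\|\log_yx-\log_yz\|\le d(x,z)$ for all $x,y,z\in M$.*
2. *The function $\frac12d^2(\cdot,w)$ is smooth. Its gradient at $y$ is $-\log_yw$, and its Hessian $A$ satisfies $A\ge I$. If the sectional curvature is at least $-\kappa^2$, where $\kappa\ge0$, then $A\le(1+\kappa d(y,w))I$.*

**Lemma 2.2.** [6, 19] *Let $h:M\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $\eta>0$. Then $J_{\eta h}$ is well defined and nonexpansive. Moreover, $y=J_{\eta h}w$ if and only if $\eta^{-1}\log_yw\in\partial h(y)$.*

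**Lemma 2.3.** [16] *Let $B$ be a complete surface with Gaussian curvature $K_B$, and let $\varphi>0$ be smooth on $B$. The metric $\mathfrak g_B+\varphi^2da^2$ on $B\times\mathbb R$ is complete. Its curvature operator is block diagonal, with blocks $K_B$ and $-\varphi^{-1}\operatorname{Hess}_B\varphi$. The Hessian of a function $f$ that is independent of $a$ is block diagonal, with blocks $\operatorname{Hess}_Bf$ and $\varphi^{-1}\langle\nabla f,\nabla\varphi\rangle$.*

We also need an estimate for sequences in $\mathbb R^N$. Let $0<\varepsilon\le\frac12$, and suppose that
$$\langle y-x,z-y\rangle\ge-\varepsilon|y-x|\,|z-y|.\tag{2.1}$$
Then
$$|z-y|\le|z-x|+\varepsilon|y-x|\qquad\text{and}\qquad|z-x|\ge\tfrac12|y-x|.\tag{2.2}$$
For the first inequality, take the inner product of $z-x$ with the direction of $z-y$. For the second, expand the square to get $|z-x|^2\ge(1-\varepsilon^2)|y-x|^2$.

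**Lemma 2.4.** *For each $N$ there are constants $C_N\ge1$ and $\varepsilon>0$, with $\varepsilon C_N\le\frac12$, that have the following property. If $x_0,\dots,x_K\in\mathbb R^N$ and (2.1) holds for $(x,y,z)=(x_n,x_{n+1},x_j)$ whenever $n<j\le K$, then*
$$\Lambda:=\sum_{n<K}|x_{n+1}-x_n|\le C_N|x_K-x_0|.$$

*Proof.* Put $\tau=(2N+2)^{-1/2}$. Let $\omega_N$ be the normalized measure of the set of unit vectors within distance $\tau/2$ of a given unit vector. Set
$$c_N=\tau\omega_N/4,\qquad C_N=2/c_N,\qquad\varepsilon=\tau^2/C_N.$$
We use induction on $K$, the case $K\le1$ being clear.

Fix $n<K$ with $x_{n+1}\ne x_n$. By (2.2), the unit vectors $e_j=(x_j-x_n)/|x_j-x_n|$, $n<j\le K$, are defined. For $n<j<m\le K$, sum the first inequality in (2.2) with $z=x_m$, and apply the induction hypothesis to $x_n,\dots,x_j$. This gives
$$|x_m-x_j|\le|x_m-x_n|+\tau^2|x_j-x_n|.$$
Squaring yields $\langle e_j,e_m\rangle\ge-\tau^2$.

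Let $\xi$ be the point of least norm in the convex hull of the $e_j$. It is a convex combination of at most $N+1$ of them, so $|\xi|^2\ge(N+1)^{-1}-\tau^2=\tau^2$. Hence $\langle\xi/|\xi|,e_j\rangle\ge|\xi|\ge\tau$ for all $j$. Every unit vector $\zeta$ within $\tau/2$ of $\xi/|\xi|$ therefore satisfies
$$\langle\zeta,x_j-x_n\rangle\ge\frac\tau2|x_j-x_n|\ge\frac\tau4|x_{n+1}-x_n|\qquad(n<j\le K).$$

Let $W_n$ be the mean of $\min_{n\le j\le K}\langle\zeta,x_j-x_K\rangle$ over all unit vectors $\zeta$. The minimum is nondecreasing in $n$, so the last display gives $W_{n+1}-W_n\ge c_N|x_{n+1}-x_n|$. Since $W_K=0$, (2.2) yields
$$c_N\Lambda\le-W_0\le\max_j|x_j-x_K|\le|x_0-x_K|+\varepsilon\Lambda.$$
As $\varepsilon\le c_N/2$, the induction is complete. □

## 3 Main results

We work under the following assumption, and we write $\Gamma=\operatorname{argmin}\Theta$.

**(H)** $M$ is a Hadamard manifold, $L>0$ and $0<\eta<1/L$. The function $f\in C^2(M)$ satisfies $0\le\operatorname{Hess}f\le LI$, and $h:M\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.

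**Proposition 3.1.** *Assume (H). Put $c=\eta^{-1}-L$ and $m_x=\frac1{2\eta}d^2(\cdot,Gx)-f$. Then $y=Tx$ satisfies*
$$\Theta(y)+\tfrac c2d^2(x,y)\le\Theta(x),\tag{3.1}$$
$$\Theta(z)\ge\Theta(y)-\langle\nabla m_x(y),\log_yz\rangle\quad\text{for all }z\in M.\tag{3.2}$$
*Moreover, $F(T)=\Gamma$.*

*Proof.* Lemma 2.1 gives $\nabla m_x(x)=0$ and $\operatorname{Hess}m_x\ge cI$. Hence $m_x(y)\ge m_x(x)+\frac c2d^2(x,y)$. The point $y$ minimizes $\Theta+m_x$, and this gives both (3.1) and (3.2). Finally, (3.1) shows that $\Gamma\subset F(T)$, and (3.2) shows the reverse inclusion. □

**Theorem 3.2.** *Assume (H), and let $\{x_n\}$ be generated by (1.3). Exactly one of the following holds:*

(a) *$\sum_nd(x_n,x_{n+1})<\infty$, and $\{x_n\}$ converges to a point of $\Gamma$;*

(b) *$d(x_0,x_n)\to\infty$.*

*Proof.* Suppose that (b) fails, so that $\{x_n\}$ has a cluster point $p$. For $n\ge1$ the values $\Theta(x_n)$ are finite and nonincreasing, and they are at least $\Theta(p)$ by lower semicontinuity. Thus (3.1) gives $d(x_n,x_{n+1})\to0$. Along a subsequence converging to $p$ we have $\nabla m_{x_n}(x_{n+1})\to\nabla m_p(p)=0$. Hence (3.2) shows that $p\in\Gamma$.

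The function $m_p$ has a critical point at $p$, with positive definite Hessian. Choose a smooth chart, with $p$ as origin, in which this Hessian is the identity matrix. The first and second derivatives of $m_x(y)$ with respect to $y$ are jointly continuous in $(x,y)$, and $dm_x(x)=0$. In coordinates we therefore have
$$dm_x(y)=y-x+o(|y-x|),\qquad\log_yz=z-y+o(|z-y|)$$
as $x,y,z\to p$.

Take $\varepsilon$ and $C_N$ from Lemma 2.4, with $N=\dim M$. By (3.2), there is a coordinate ball $V=\{|x|<\varrho\}$ such that (2.1) holds whenever
$$x,y,z\in V,\qquad y=Tx,\qquad\Theta(z)\le\Theta(y).$$

Choose $i\ge1$ such that $|x_i|<\varrho/6$ and such that, for all $n\ge i$, $|x_n|\le\varrho/2$ implies $x_{n+1}\in V$. Suppose that $x_i,\dots,x_K\in V$, and let $\Lambda$ be the coordinate length of this part of the sequence. Lemma 2.4 gives $\Lambda\le C_N|x_K-x_i|$. Applying (2.2) with $z=p$, we get
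$$|x_K|\le|x_i|+\varepsilon\Lambda\le|x_i|+\tfrac12(|x_K|+|x_i|).$$
Thus $|x_K|\le3|x_i|<\varrho/2$, and so $x_{K+1}\in V$.

By induction, the whole tail stays in $\{|x|\le\varrho/2\}$ and has coordinate length at most $4C_N|x_i|$. It therefore has finite length in $M$, and it converges to its cluster point $p$. □

**Corollary 3.3.** *Assume (H). Alternative (a) holds for every $x_0$ in each of the following cases:*

(i) *$\Gamma$ is nonempty and bounded;*

(ii) *the sectional curvature of $M$ is bounded below, and $f$ and $h$ have a common minimizer.*

*Proof.* It suffices to show that $\{x_n\}$ is bounded.

(i) Let $p\in\Gamma$. If a sublevel set of $\Theta$ were unbounded, the segments from $p$ to its distant points would subconverge to a ray. By convexity and lower semicontinuity, that ray would lie in $\Gamma$. So the sublevel sets are bounded, and (3.1) applies.

(ii) Let the curvature be at least $-\kappa^2$. Let $p$ be a common minimizer, and normalize so that $f(p)=h(p)=0$. For $n\ge1$ put
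$$\delta_n=\Theta(x_n),\qquad\ell_n=d(x_n,x_{n+1}),\qquad w_n=Gx_n.$$
Below, $C$ denotes constants that do not depend on $n$.

By (3.1), $\ell_n^2\le C(\delta_n-\delta_{n+1})$. A gradient step with parameter $1/L$ shows that $\|\nabla f(x_n)\|^2\le2Lf(x_n)\le2L\delta_n$. Consequently, along the geodesic $\gamma:[0,1]\to M$ from $x_n$ to $x_{n+1}$,
$$d(\gamma(t),w_n)\le C\sqrt{\delta_n}\le C.\tag{3.3}$$

The function $\rho=(1+d^2(\cdot,p))^{1/2}$ satisfies $\|\nabla\rho\|\le1$ and $\|\operatorname{Hess}\rho\|\le1+\kappa$. Write $\rho_n=\rho(x_n)$, and let
$$\beta(t)=\langle\log_{\gamma(t)}w_n,\nabla\rho(\gamma(t))\rangle.$$
Since $p$ minimizes $f$, we have $\beta(0)\le0$. Since $p$ minimizes $h$, Lemma 2.2 gives $\beta(1)\ge0$. With $A=\operatorname{Hess}\frac12d^2(\cdot,w_n)$,
$$\beta'=-\langle\gamma',\nabla\rho\rangle-\langle(A-I)\gamma',\nabla\rho\rangle+\operatorname{Hess}\rho\,(\gamma',\log_\gamma w_n).$$
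Integrating, and using Lemma 2.1 and (3.3), we obtain
$$\rho_{n+1}-\rho_n\le C\sqrt{\delta_n}\,\ell_n.\tag{3.4}$$

By (3.3), the Hessians of the functions $m_{x_n}$ are uniformly bounded along the corresponding geodesics. Hence $\|\nabla m_{x_n}(x_{n+1})\|\le C\ell_n$, and (3.2) gives $\delta_{n+1}\le C\ell_n\rho_{n+1}\le C\ell_n\rho_n$. It follows that
$$\delta_n\ell_n=\delta_{n+1}\ell_n+(\delta_n-\delta_{n+1})\ell_n\le C\rho_n(\delta_n-\delta_{n+1}).$$
Substituting in (3.4) gives
$$\rho_{n+1}\le\rho_n\big(1+C(\sqrt{\delta_n}-\sqrt{\delta_{n+1}})\big).$$
If $\delta_n=0$, this holds because $\ell_n=0$. The product of these factors is finite, so $\{\rho_n\}$ is bounded. □

The next theorem is our main result. It shows that solvability alone does not exclude alternative (b). Its proof is given in Section 4.

**Theorem 3.4.** *Let $L>0$ and $\eta>0$ be arbitrary. There exist*

- *a three-dimensional Hadamard manifold $M$ with bounded sectional curvature,*
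- *a function $f\in C^\infty(M)$ with $0\le\operatorname{Hess}f\le LI$,*
- *a proper, convex and lower semicontinuous function $h$ with $\Gamma\ne\emptyset$, and*
- *a point $x_0\in M$,*

*such that the sequence (1.3) satisfies $d(x_0,x_n)\to\infty$. In dimension four, the same holds with $h$ the indicator function of a closed convex set.*

**Corollary 3.5.** *If $\eta L<1$, then in these examples $F(T)\neq\emptyset$, but (1.1) fails for every real $k$. In particular, $T$ is not demimetric.*

*Proof.* Proposition 3.1 gives $F(T)=\Gamma$ and $\sum_nd^2(x_n,x_{n+1})<\infty$. Summing (1.1) along the sequence would therefore show that it is bounded. □

We now show that the scheme (1.4) restores convergence.

**Theorem 3.6.** *Assume (H). For every $x_0\in M$ there is a sequence satisfying (1.4). If $\Gamma\ne\emptyset$, then every such sequence converges to a point of $\Gamma$. Moreover, there are $\xi_n\in\partial\Theta(x_n)$ such that, for all $p\in\Gamma$ and $n\ge1$,*
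$$d^2(x_n,p)+2n\eta\big(\Theta(x_n)-\Theta(p)\big)+n^2\eta^2\|\xi_n\|^2\le\frac{4\,d^2(x_0,p)}{1-\eta L}.\tag{3.5}$$

*Proof.* **Existence.** Fix $x\in M$ and put $V(y)=\eta^{-1}\log_yx-P_{x,y}\nabla f(x)$. By Lemma 2.2 there are a point $z$ and a vector $\zeta\in\partial h(z)$. Let $\bar h$ equal $h$ on a closed ball centred at $z$, and $+\infty$ outside it.

By Brouwer's theorem, the map $y\mapsto J_{\bar h}(\exp_yV(y))$ has a fixed point $y$ in the ball. Thus $V(y)\in\partial\bar h(y)$. With $R=d(y,z)$, Lemma 2.1 gives
$$\|\zeta\|R\ge h(z)-h(y)\ge\langle V(y),\log_yz\rangle\ge\eta^{-1}R\,(R-d(x,z))-\|\nabla f(x)\|R.$$
So $R$ is bounded independently of the radius of the ball. For a large ball, $y$ is an interior point, and convexity then gives $V(y)\in\partial h(y)$.

**Estimates for one step.** Let $\gamma:[0,1]\to M$ be the geodesic from $x_n$ to $x_{n+1}$. Put
$$v=\gamma'(1),\qquad\ell_n=\|v\|,\qquad e_n=\nabla f(x_{n+1})-P_{x_n,x_{n+1}}\nabla f(x_n).$$
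By (1.4), $\xi_{n+1}:=e_n-v/\eta$ belongs to $\nabla f(x_{n+1})+\partial h(x_{n+1})\subset\partial\Theta(x_{n+1})$. Set
$$b_{n+1}=\eta^2\|\xi_{n+1}\|^2,\qquad\vartheta=\frac{\eta L}{2-\eta L}<1.$$

The vector $e_n$ is the integral of $(\operatorname{Hess}f)\gamma'$ in a parallel frame along $\gamma$. Since $(\operatorname{Hess}f)^2\le L\operatorname{Hess}f$, Jensen's inequality gives $\|e_n\|^2\le L\langle e_n,v\rangle$. Expanding $b_{n+1}=\|v-\eta e_n\|^2$, we find
$$\ell_n^2-b_{n+1}\ge\vartheta^{-1}\eta^2\|e_n\|^2,\qquad b_{n+1}\le\ell_n^2-\eta\langle e_n,v\rangle.\tag{3.6}$$

Let $n\ge1$. The subgradient inequality at $x_{n+1}$ and (3.6) give
$$\eta\big(\Theta(x_n)-\Theta(x_{n+1})\big)\ge\ell_n^2-\eta\langle e_n,v\rangle\ge b_{n+1}.\tag{3.7}$$
Next, add the subgradient inequalities for $h$ at $x_n$ and at $x_{n+1}$. The terms containing $\nabla f(x_n)$ cancel, which leaves $\langle\xi_n,\gamma'(0)\rangle\le-\ell_n^2/\eta$. Hence
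$$\ell_n^2\le b_n.\tag{3.8}$$

Fix $p\in\Gamma$, and write $r_n=d(x_n,p)$ and $\delta_n=\Theta(x_n)-\Theta(p)$. We have $\log_{x_{n+1}}x_n=\eta(\xi_{n+1}-e_n)$. Squaring the inequality in Lemma 2.1(1) therefore gives, for all $n\ge0$,
$$r_{n+1}^2+\ell_n^2+2\eta\delta_{n+1}\le r_n^2+2\eta\|e_n\|r_{n+1}.\tag{3.9}$$

**Summation.** Let $E_0=r_0^2$, and let $E_n=r_n^2+2n\eta\delta_n+n^2b_n$ for $n\ge1$. By (3.6)–(3.9),
$$\begin{aligned}E_{n+1}-E_n&\le2\eta\|e_n\|r_{n+1}-(n^2+1)(\ell_n^2-b_{n+1})\\&\le2\eta\|e_n\|r_{n+1}-\frac{n^2+1}{\vartheta}\,\eta^2\|e_n\|^2\le\frac{\vartheta\,r_{n+1}^2}{n^2+1}.\end{aligned}\tag{3.10}$$
For $n=0$, only (3.6) and (3.9) are used here. Since $r_{n+1}^2\le E_{n+1}$, it follows that
$$E_n\le\frac{E_0}{1-\vartheta}\prod_{j\ge1}\Big(1+\frac1{j^2}\Big)=\frac{\sinh\pi}{\pi}\,\frac{E_0}{1-\vartheta}\le\frac{4E_0}{1-\eta L}.$$
This is (3.5).

Finally, we have
$$2\eta\|e_n\|r_{n+1}\le\frac{n^2+1}{2\vartheta}\,\eta^2\|e_n\|^2+\frac{2\vartheta r_{n+1}^2}{n^2+1}.$$
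Inserting this in the second line of (3.10) and summing gives $\sum_n(n^2+1)\|e_n\|^2<\infty$. Hence $\sum_n\|e_n\|<\infty$. By (3.9), $d(x_n,p)$ converges for every $p\in\Gamma$. By (3.5), the sequence has a cluster point in $\Gamma$, and so it converges to that point. □

**Remark 3.7.** A step of (1.4) uses one value of $\nabla f$, but it is an implicit problem for $h$, and we do not estimate the cost of solving it. We also leave open whether escape can occur for a solvable problem in dimension two, and whether the curvature bound in Corollary 3.3(ii) is needed.

## 4 An example of escape to infinity

In this section we prove Theorem 3.4. The idea is as follows. The domain of $h$ is a hyperbolic horoball on which $f$ vanishes. On its boundary, the descent direction of $h$ is almost tangential and points slightly inward. The gradient step passes through a twisted region of the manifold, which turns this direction slightly outward. The iterates then slide along the boundary forever.

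We construct an example for every $\eta>0$ with $\operatorname{Hess}f\le L_0I$, where $L_0$ does not depend on $\eta$. This is enough, because (1.3) depends only on $\eta f$ and $\eta h$. Indeed, for given $L$ and $\eta$, take the example with step $\eta L/L_0$ and multiply both functions by $L/L_0$.

**Step 1: Two functions on the Euclidean plane.** Fix $q\in C^\infty(\mathbb R)$ with $q=0$ on $(-\infty,0]$, $q'''>0$ on $(0,1)$ and $q''=1$ on $[1,\infty)$. Then $(q')^2\le2q$. The function $k=q'$ is convex, with $0\le k'\le1$ and $k(t)\ge t-1$.

Fix a smooth convex function $\Phi$ that equals $e^t$ for $t\le1$ and is affine for $t\ge2$. On the plane with coordinates $(s,u)$, put
$$\omega=\tfrac12k(s-u)-u,\qquad Q=q(-u)+q(s-3u-1),$$
$$f=-s+k(s)+k(s-u)+Q,\qquad\varphi=\Phi(\omega)+Q.$$
Both $f$ and $\varphi$ are smooth and convex, and $\varphi>0$.

Wherever $Q>0$ we have $\omega>0$, and hence $\varphi\ge1+Q$ and $\Phi'(\omega)\ge1$. Wherever $Q=0$, all derivatives of $Q$ vanish. Also, $|\nabla Q|^2$ is bounded by a multiple of $Q$, while $\Phi'$ and $\Phi''$ are bounded by a multiple of $\min(1,\Phi)$. Consequently there is an absolute constant $C_0$ such that
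$$\operatorname{Hess}f\le C_0I,\qquad\operatorname{Hess}\varphi\le C_0\varphi I,\qquad\langle\nabla f,\nabla\varphi\rangle\le C_0\varphi.\tag{4.1}$$

Next, we have $f_s\ge-1$ and $-\varphi_u\ge\Phi'(\omega)$, together with
$$-f_u=k'(s-u)+q'(-u)+3q'(s-3u-1),$$
$$0\le\varphi_s=\tfrac12\Phi'(\omega)k'(s-u)+q'(s-3u-1)\le\tfrac12f_u\varphi_u.$$
The last inequality uses $\Phi'(\omega)\ge1$ where $Q>0$. It follows that
$$\langle\nabla f,\nabla\varphi\rangle\ge\tfrac12f_u\varphi_u\ge0.\tag{4.2}$$

Let $\delta=\min(1/10,\eta/3)$, and consider the closed sector
$$\Sigma=\{(s,u):\ 2\delta\le s\le2\delta+(\delta-u)/10\}.$$
Let $(r,\theta)$ be polar coordinates at its vertex $(2\delta,\delta)$. We claim that there are constants $c,C>0$, depending on $\delta$, such that on $\Sigma$
$$\begin{gathered}\operatorname{Hess}f\ge cI,\qquad\operatorname{Hess}\varphi\ge cI,\qquad|\nabla f|+|\nabla\varphi|\le C(1+r),\\ \varphi\ge c(1+r)^2,\qquad\langle\nabla f,\nabla\varphi\rangle\ge c(1+r)^2.\end{gathered}\tag{4.3}$$

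On the compact set $\Sigma\cap\{u\ge-\frac12\}$, both $s$ and $s-u$ lie in $(0,1)$, and $\omega<1$. The forms
$$k''(s)\,ds^2+k''(s-u)(ds-du)^2,\qquad\Phi''(\omega)\,d\omega^2+\tfrac12\Phi'(\omega)k''(s-u)(ds-du)^2$$
are therefore positive definite there. They bound $\operatorname{Hess}f$ and $\operatorname{Hess}\varphi$ from below, respectively. On $\Sigma\cap\{u\le-\frac12\}$, both Hessians dominate
$$\operatorname{Hess}Q\ge q''(\tfrac12)\big(du^2+(ds-3du)^2\big).$$
For the remaining estimates, note that $r$ is comparable to $\delta-u$ on $\Sigma$. There we also have $\varphi\ge e^{-\delta}+q(-u)$ and
$$f_u\varphi_u\ge\big(k'(\delta)+q'(-u)\big)\big(e^{-\delta}+q'(-u)\big).$$
Together with (4.2) and the boundedness of the Hessians, this proves (4.3).

**Step 2: Curving the plane.** Let $\chi(\theta)\ge0$ be smooth and positive exactly on the open angular interval of $\Sigma$. For $\alpha>0$, let $B$ be the plane with the metric
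$$\mathfrak g_B=dr^2+\big(r+\alpha\chi(\theta)k(r)\big)^2d\theta^2.$$
This metric is smooth, because $k$ vanishes to infinite order at $0$. It dominates the Euclidean metric, so it is complete, and it equals the Euclidean metric outside $\Sigma$. Its curvature
$$K_B=-\frac{\alpha\chi k''}{r+\alpha\chi k}$$
is bounded and nonpositive. It is negative at the interior points of $\Sigma$ with $r<1$.

In Cartesian coordinates, $\mathfrak g_B$ differs from the Euclidean metric by $O(\alpha)$, and its Christoffel symbols are $O(\alpha/(1+r))$. By (4.3), the Hessians of $f$ and $\varphi$ change by $O(\alpha)$ on $\Sigma$, and $\langle\nabla f,\nabla\varphi\rangle$ changes by $O(\alpha)(1+r)^2$. For small $\alpha$ we therefore have the following on $B$:

- (4.1) holds with $C_0+1$ in place of $C_0$;
- $\operatorname{Hess}f$, $\operatorname{Hess}\varphi$ and $\langle\nabla f,\nabla\varphi\rangle$ are nonnegative everywhere and strictly positive on $\Sigma$.

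Let $\sigma$ be the geodesic of $B$ with $\sigma(0)=(0,0)$ and $\sigma'(0)=\partial_s$. Put $t_0=41\delta/20<\eta$. For $\alpha=0$, the point $\sigma(t_0)=(t_0,0)$ is interior to $\Sigma$ and has $r<1$. This remains true for small $\alpha$. Fix such an $\alpha>0$, and put $b=\sigma(\eta)$.

**Step 3: The twist.** Let $(\rho,\psi)$ be geodesic polar coordinates on $B$ centred at $b$, with $\sigma([0,\eta))$ on the ray $\psi=0$. Choose a one-form
$$\varpi=\chi_1(\rho)\chi_2(\psi)\,d\rho,$$
where $\chi_1\ge0$ is a nonzero bump function near $\rho=\eta-t_0$, and $\chi_2(\psi)=\psi$ near $0$. Take the supports so small that $\varpi$ has compact support in a neighbourhood of $\sigma(t_0)$ that lies in $\Sigma$ and on which $K_B<0$. Let $M=B\times\mathbb R$, with coordinates $(s,u,a)$ and metric
$$\mathfrak g_\epsilon=\mathfrak g_B+\varphi^2(da+\epsilon\varpi)^2.$$
We regard $f$ as a function on $M$. Translations in $a$ are isometries that preserve $f$.

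For $\epsilon=0$, Lemma 2.3 shows that the curvature is bounded and nonpositive, and that $0\le\operatorname{Hess}f\le(C_0+1)I$. Over $\operatorname{supp}\varpi$, the curvature is strictly negative and $\operatorname{Hess}f$ is positive definite. That region is compact modulo translations, so these strict inequalities persist for small $|\epsilon|$. Elsewhere the metric is unchanged. Also, $\mathfrak g_\epsilon$ is uniformly equivalent to $\mathfrak g_0$, and hence complete.

Thus, for small $|\epsilon|>0$, $M$ is a Hadamard manifold of bounded curvature, and
$$0\le\operatorname{Hess}f\le L_0I,\qquad L_0:=C_0+2.$$
The sign of $\epsilon$ is chosen in Step 4.

Let $H=\{s=0,\ u\ge0\}\subset M$. Near $H$, the metric is $ds^2+du^2+\varphi^2da^2$. On $H$ we have
$$\varphi=e^{-u},\qquad\varphi_s=0,\qquad f=0,\qquad\nabla f=-\partial_s.$$
So $H$ is totally geodesic, and its metric $du^2+e^{-2u}da^2$ is that of a horoball in the hyperbolic plane. Since horoballs are convex, $H$ is closed and convex in $M$, and its distance is the hyperbolic one.

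The projection $M\to B$ is a Riemannian submersion with horizontal distribution $\ker(da+\epsilon\varpi)$. Horizontal lifts of geodesics are geodesics, and $\varpi$ vanishes along $\sigma([0,\eta])$. Therefore
$$G(0,0,a)=(b,a).\tag{4.4}$$

**Step 4: The effect of the twist.** Consider the smooth function
$$D(u,a)=\tfrac12d^2\big((0,u,a),(b,0)\big).$$
At the point $(0,0,0)$, the gradient of $\frac12d^2(\cdot,(b,0))$ is $-\eta\partial_s$, which is normal to $H$. Since $H$ is totally geodesic, Lemma 2.1 gives
$$D_u(0,0)=D_a(0,0)=0,\qquad D_{aa}(0,0)\ge1.$$

For small $|u|$, lift the geodesic of $B$ from $b$ to $(0,u)$ horizontally, starting at $(b,0)$. The lift ends at $(0,u,\mu(u))$, where
$$\mu(u)=-\epsilon\,\psi(0,u)\int\chi_1\,d\rho.$$
The line $s=0$ is transversal to $\sigma$ at the origin. Hence $\mu(0)=0$ and $\mu'(0)\ne0$. Choose the sign of $\epsilon$ so that $\mu'(0)<0$.

The function $D(u,a)-\frac12d_B^2((0,u),b)$ is nonnegative and vanishes on the curve $a=\mu(u)$. Thus $D_a(u,\mu(u))=0$. Differentiating at $u=0$ gives
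$$D_{ua}(0,0)=-\mu'(0)D_{aa}(0,0)>0.$$
Consequently there are $t_1>0$ and $m>0$ such that
$$D_u(0,t)\ge m\,D_a(0,t)>0\qquad(0<t\le t_1).\tag{4.5}$$

**Step 5: The function $h$.** Put $\nu=2/m$. Let $h=+\infty$ outside $H$. On $H$, write $y=e^u$ and define
$$h(u,a)=\frac ay\exp\Big(-\nu\,\frac{a^2+y^2}{a}\Big)\quad\text{for }a>0,\qquad h(u,a)=0\quad\text{for }a\le0.$$

We check that $h$ is convex. The function $e^{-\nu t}$, $t>0$, is the supremum of its tangent lines $c_1-c_2t$, where $c_1,c_2>0$. Hence, on $H$, the function $h$ is the supremum of the positive parts of the functions
$$\lambda=\frac{c_1a-c_2(a^2+y^2)}{y}.$$
Each $\lambda$ is the restriction of a linear function in the hyperboloid model of the hyperbolic plane. It therefore satisfies $\lambda''=\lambda$ along unit speed geodesics, and its positive part is convex.

So $h$ is proper, convex and lower semicontinuous. Since $f=0$ on $H$, we have
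$$\Gamma=H\cap\{a\le0\}\ne\emptyset.$$

On the boundary $u=0$, for $a>0$,
$$h=ae^{-\nu(a+1/a)},\qquad\frac{h_a}{h}=-\nu+\frac1a+\frac\nu{a^2},\qquad\frac{h_u}{h}=-1-\frac{2\nu}a.$$
We can thus choose $a_0>0$ such that, at every point $(0,a)$ with $a\ge a_0$,
$$h_a<0,\qquad h_u\ge m\,h_a,\qquad\eta|h_a|<D_a(0,t_1),\qquad h<\eta.\tag{4.6}$$

**Step 6: The iterates.** Start at $x_0=(0,0,a_0)$, and suppose that $x_n=(0,0,a_n)$ with $a_n\ge a_0$. By (4.4), $x_{n+1}$ is the unique minimizer on $H$ of the geodesically convex function
$$\Psi(u,a)=\eta h(u,a)+D(u,a-a_n).$$
By (4.6), the derivative $\Psi_a(0,a_n+t)$ is negative at $t=0$ and positive at $t=t_1$. Hence there is $t\in(0,t_1)$ with
$$D_a(0,t)+\eta h_a(0,a_n+t)=0.\tag{4.7}$$
At this point, (4.5) and (4.6) give
$$\Psi_u=D_u+\eta h_u\ge m\,(D_a+\eta h_a)=0.$$
Every directional derivative of $\Psi$ into $H$ is therefore nonnegative. By convexity, $x_{n+1}=(0,0,a_n+t)$.

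The sequence $\{a_n\}$ is thus increasing. If it had a finite limit $\bar a$, then (4.7) would give $h_a(0,\bar a)=0$, contrary to (4.6). Hence $a_n\to\infty$, and $d(x_0,x_n)\to\infty$. This proves the three-dimensional statement.

**Step 7: The projected gradient method.** The product $M\times\mathbb R$ is a Hadamard manifold of bounded curvature. On it, minimize $\tilde f(x,z)=f(x)+z$ over the closed convex set
$$\tilde H=\{(x,z):\ z\ge h(x)\}.$$
We have $0\le\operatorname{Hess}\tilde f\le L_0I$, and the solution set is $\Gamma\times\{0\}$. Start at $(x_0,h(x_0))$.

Suppose that the current point is $(x_n,h(x_n))$, where $x_n=(0,0,a_n)$ and $a_n\ge a_0$. The gradient step leads to $((b,a_n),\,h(x_n)-\eta)$, whose last coordinate is negative by (4.6). Its projection onto $\tilde H$ is therefore $(x_{n+1},h(x_{n+1}))$, where $x_{n+1}$ minimizes on $H$ the geodesically convex function
$$D(u,a-a_n)+\tfrac12\big(h(u,a)-h(x_n)+\eta\big)^2.$$
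At $(u,a)=(0,a_n+t)$, $t\ge0$, the first derivatives of this function are those of $\Psi$, with $\eta$ replaced by
$$\eta-h(x_n)+h(0,a_n+t)\in(0,\eta].$$
The argument of Step 6 again gives $x_{n+1}=(0,0,a_n+t)$ for some $t\in(0,t_1)$. If $\{a_n\}$ converged, the factor above would tend to $\eta$, and we would reach the same contradiction. Hence $a_n\to\infty$, and the proof of Theorem 3.4 is complete. □
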